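# Cardinality Constrained Clique Partitioning with Arbitrary Value-Polymatroidal Costs

Claude

*Autonomous unpublished manuscript*

Key words: clique partitioning, cardinality constraint, value-polymatroidal functions, approximation algorithms

## 1. Introduction

We study minimum-cost partitions of a graph into cliques with at most $B$ nodes. Correa, Megow, Raman and Suchan [5] turn any $c$-approximation for the problem without the size bound into a $(c+1)$-approximation, provided that the cost function is submodular and has two exchange properties. We extend this reduction to all value-polymatroidal functions, on which their algorithm can lose a factor $\Omega(\sqrt B)$. For every fixed $\varepsilon>0$, our factor is $c+1+\varepsilon$ once $B$ exceeds a constant depending only on $\varepsilon$. If the $c$-approximation also applies to induced subgraphs, we obtain a factor below $c+1.194$ for every $B$ (Theorem 2.11).

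An instance of PCliq$(G,f,B)$ consists of a graph $G=(V,E)$ with $n$ nodes, a positive integer $B$, and a function $f:2^V\to\mathbb R^+$. We access $f$ through a value oracle that returns rationals of polynomial length. A solution is a partition $\mathcal P$ of $V$ into cliques of size at most $B$, and its cost is $f(\mathcal P)=\sum_{K\in\mathcal P}f(K)$. The minimum cost is $\mathsf{Opt}(G,f,B)$. Dropping the size bound gives the relaxation PCliq$(G,f,\infty)$.

Write $f(u\mid A)=f(A+u)-f(A)$. Throughout, $f$ is a *polymatroid rank function*: it is nondecreasing and submodular, and $f(\emptyset)=0$. Following Gijswijt, Jost and Queyranne [6], we call $f$ *value-polymatroidal* if, whenever $f(A)\ge f(A')$ and $u\notin A\cup A'$,
$$f(u\mid A)\le f(u\mid A').\tag{VP}$$
The exchange properties of [5] require, for $f(A)\ge f(A')$ and $u,v\notin A\cup A'$, that
$$f(A+u)+f(A'+v)\le f(A+v)+f(A'+u)\quad\text{if }f(u)\ge f(v),\tag{E1}$$
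$$f(A+u)\ge f(A'+u).\tag{E2}$$
Under (E2), the singleton values rank the nodes consistently for all sets. Under (VP), no such ranking need exist.

Gijswijt et al. [6] proved that PCliq$(G,f,\infty)$ is solvable in polynomial time when $G$ is an interval graph and $f$ is value-polymatroidal. With the reduction of [5], this gives factor 2 on interval graphs for costs with the exchange properties. Correa and Megow [4] develop that approach under the name *value-monotone* costs. For the maximum function and constant $B$, Nonner [8] proved $\mathcal{NP}$-hardness and gave an approximation scheme on interval graphs. For constant $B$ on general graphs, set cover gives a factor $O(\log B)$, as observed for the maximum function by Bampis et al. [1]. We know of no earlier constant factor for arbitrary value-polymatroidal costs and unrestricted $B$, even on complete graphs.

## 2. Our Results

Put $\beta=1-1/B$, and let $K_V$ be the complete graph on $V$. For a vector $w\in\mathbb R^V$, write $w(S)=\sum_{u\in S}w(u)$. Removing the elements of $T$ one at a time and using submodularity gives
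$$\sum_{u\in T}f(u\mid S-u)\le f(S)-f(S\setminus T)\qquad(T\subseteq S).\tag{1}$$

### 2.1 Greedy splitting and its limits

Like [5], we solve the relaxation and then split its cliques with the following routine.

**Algorithm CUT**

Given a clique listed as $u_1,\dots,u_m$, return its consecutive blocks of $B$ elements. The last block may be shorter.

The algorithm PART of [5] applies CUT to each clique of a $c$-approximate solution of PCliq$(G,f,\infty)$, listed by nonincreasing $f(u)$. The next lemma adapts its charging argument to other orders.

**Lemma 2.1.** Let $K=\{u_1,\dots,u_m\}$, and let $a,b\ge0$ be vectors with $a(u_1)\ge\dots\ge a(u_m)$. Suppose that each block $R$ of CUT satisfies $f(R)\le a(u)+b(R)$, where $u$ is the first element of $R$. Then the blocks cost at most $\beta f(K)+a(K)/B+b(K)$.

*Proof.* The first block $R$ costs at most $\beta f(K)+(a(u_1)+b(R))/B$. For the block beginning with $u_{iB+1}$, $i\ge1$, use
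$$a(u_{iB+1})\le\frac1B\sum_{t=(i-1)B+2}^{iB+1}a(u_t).$$
These index ranges are disjoint and omit $t=1$. ∎

We also need an estimate of the kind used by Calinescu et al. [3] to compare extensions of submodular functions.

**Lemma 2.2.** Let $p\ge0$ satisfy $p(u)\le f(A)/B+f(u\mid A)$ whenever $u\notin A$ and $|A|<B$. Then $p(V)\le\frac e{e-1}\mathsf{Opt}(K_V,f,B)$.

*Proof.* List a part $S$ of an optimal partition as $u_1,\dots,u_s$ by nondecreasing $p$. Its prefixes $S_t$ satisfy $f(S_t)\ge\beta f(S_{t-1})+p(u_t)$. By Chebyshev's sum inequality and $s\le B$,
$$f(S)\ge\sum_{t=1}^s\beta^{s-t}p(u_t)\ge\frac{p(S)}s\sum_{i=0}^{s-1}\beta^i\ge\frac{p(S)}B\sum_{i=0}^{B-1}\beta^i=(1-\beta^B)\,p(S).$$
Sum over all parts and use $\beta^B\le1/e$. ∎

These lemmas sharpen the guarantee of [5], and show that PART keeps an additive constant without (E1).

**Theorem 2.3.** Let $f$ be a polymatroid rank function satisfying (E2). Then PART is a $(\beta c+\frac e{e-1})$-approximation. If $f$ also satisfies (E1), then PART is a $(c+1-c/B)$-approximation.

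*Proof.* Suppose that $f(u)\ge f(v)$ and $u,v\notin A$. Applying (E2) to the elements of $A$ in turn gives $f(A+u)\ge f(A+v)$.

List $V$ as $v_1,\dots,v_n$ by nonincreasing singleton value, consistently with the orders used by PART. Let $W_i=\{v_i,\dots,v_{\min\{i+B-1,n\}}\}$ and $a(v_i)=f(W_i)$. By the exchange just established, every set of at most $B$ elements of $\{v_i,\dots,v_n\}$ costs at most $a(v_i)$. Hence $a$ is nonincreasing along the list, and Lemma 2.1 applies with $b=0$. The solution therefore costs at most $\beta c\,\mathsf{Opt}(G,f,\infty)+a(V)/B$.

For $v_i\notin A$ we have
$$a(v_i)\le f(A)+\sum_{v\in W_i\setminus A}f(v\mid A)\le f(A)+Bf(v_i\mid A).$$
Lemma 2.2 with $p=a/B$ gives the first claim.

Under (E1) and (E2), the blocks $W_1,W_{B+1},\dots$ form an optimal solution on $K_V$ [5, Theorem 2.1]. Their cost is at least $a(V)/B$, which gives the second claim. ∎

For value-polymatroidal functions, sorting by singleton values fails.

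**Theorem 2.4.** For $B=d^2$ with any integer $d\ge3$, there is a value-polymatroidal instance on a complete graph for which PART, started from an optimal solution of the relaxation, has ratio at least $(8+\sqrt B)/9$.

*Proof.* Let $V=\{1,\dots,n\}$ with $n=B^2$, and put $\zeta=1/(n+4)$. Let $h(A)$ count the multiples of $d$ in $A$. The table defines $f$ and lists its marginals for $u\notin A$.

| $A$ | $f(A)$ | $f(u\mid A)$ |
|---|---|---|
| empty | $0$ | $4+\zeta u$ |
| $\{v\}$ | $4+\zeta v$ | $4-\zeta(v+h(v)+h(u))$ |
| two elements | $8-\zeta h(A)$ | $(1+\zeta)h(A)+h(u)$ |
| three or more | $8+\min\{h(A),d\}$ | $h(u)$ if $h(A)<d$, otherwise $0$ |

Within each row, the marginal of $u$ is a nonnegative, nonincreasing function of $f(A)$. From one row to the next, values do not decrease and marginals do not increase; here we use $4-\zeta(n+2)=3+2\zeta$. The only value shared by two rows is 8, where the marginal is $h(u)$ in both. Thus $f$ is nondecreasing and satisfies (VP), which also implies submodularity.

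By subadditivity, $\{V\}$ is optimal for the relaxation. PART splits it into $B$ blocks with $d$ multiples of $d$ each, at cost $B(8+d)$. Collecting all multiples of $d$ in $d$ of the blocks costs only $8B+d^2=9B$. ∎

### 2.2 A $(c+1+\varepsilon)$-approximation for large $B$

From now on, $f$ is value-polymatroidal. A marginal then depends only on the value of the set to which the node is added. For $y\ge0$, define
$$g_y(u)=\min\{f(u\mid A):A\subseteq V-u,\ f(A)\le y\}.$$

**Lemma 2.5.** The vector $g_y$ is nonincreasing in $y$. Moreover:

(a) $g_{f(A)}(u)=f(u\mid A)$ for $u\notin A$;

(b) $g_y(S)\le f(S)$ for $y\ge f(S)$;

(c) $f(R)\le y+g_y(R)$ for all $R\subseteq V$ and $y\ge0$.

*Proof.* Monotonicity is immediate, and (a) follows from (VP). Together with (1), they give (b).

For (c), choose a set attaining $g_y(r)$ for each $r\in R$, and let $A$ be one of largest value among these sets. By (VP), $f(r\mid A)\le g_y(r)$ for $r\in R\setminus A$. Hence $f(R)\le f(A\cup R)\le y+g_y(R)$. ∎

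Part (c) bounds $f$ by a fixed cost $y$ plus a modular function. This bound is too weak for the factor $c+1+\varepsilon$, so our algorithm will search for smaller fixed costs.

Fix $0<\varepsilon\le1$ and set
$$q=\lceil6/\varepsilon\rceil,\qquad k=8q^4,\qquad\rho=1+1/k,\qquad B_0(\varepsilon)=2qk^2.$$
Note that $\rho^3\le1+1/(2q^4)$.

Nodes with $f(u)=0$ can be moved into singletons at no cost, so we assume there are none. Define *levels* $y_j=\rho^j\min_uf(u)$ for $j=0,\dots,J$, where $J$ is the first index with $y_J\ge k^2f(V)$. There are polynomially many levels. Partial enumeration approximates the marginals at each of them.

**Lemma 2.6.** For fixed $\varepsilon$, one can compute in polynomial time vectors $w_0\ge\dots\ge w_J$ with $g_{y_j}\le w_j\le g_{y_j/\rho}$.

*Proof.* Fix $u$. For each $C\subseteq V-u$ with $|C|\le k$, form a chain of sets that starts at $C$ and adds, one at a time, all nodes $v\notin C+u$ with $f(v\mid C)\le f(C)/k$. Let $\mathcal A_u$ be the family of all sets in these chains.

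We claim that for every $A\subseteq V-u$, some $A'\in\mathcal A_u$ satisfies $f(A)\le f(A')\le\rho f(A)$. This is clear if $|A|\le k$. Otherwise, build $C\subseteq A$ by choosing $k$ elements greedily by largest marginal. Every $v\in A\setminus C$ then has $f(v\mid C)\le f(C)/k$. The chain of $C$ thus runs from a subset of $A$ to a superset of $A$, with increments at most $f(A)/k$. Its first member of value at least $f(A)$ proves the claim.

Set $w_j(u)=\min\{f(u\mid A'):A'\in\mathcal A_u,\ f(A')\le y_j\}$. Monotonicity and the lower bound are clear. For the upper bound, apply the claim to a set attaining $g_{y_j/\rho}(u)$ and use (VP). ∎

Let $V_j=\{u:w_j(u)\le y_j/k^2\}$. Then $V_0\subseteq\dots\subseteq V_J=V$.

**Algorithm LEVEL**

(i) Compute a $c$-approximate solution $\mathcal P$ of PCliq$(G,f,\infty)$. Set $a_0=\dots=a_J=0$.

(ii) Give each node $u$ an index $j(u)$ that minimizes $a_j/B+w_j(u)$ subject to $u\in V_j$. List each clique of $\mathcal P$ by nonincreasing $j(u)$ and apply CUT.

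(iii) Look for a block $R$ with $f(R)>a_j+w_j(R)$, where $j$ is the index of its first node. If there is none, return the blocks. Otherwise, increase $a_j$ by $y_j/k$, replace $a_i$ by $\max\{a_i,a_j\}$ for all $i>j$, and go to (ii).

**Theorem 2.7.** Let $f$ be value-polymatroidal, fix $0<\varepsilon\le1$, and let $B\ge B_0(\varepsilon)$. Then LEVEL runs in polynomial time and returns a solution of cost at most
$$\beta c\,\mathsf{Opt}(G,f,\infty)+(1+\varepsilon)\,\mathsf{Opt}(K_V,f,B).$$

The proof uses the following quantities, which the algorithm does not compute:
$$\Psi_j=\max_{R\subseteq V_j}\bigl(f(R)-w_j(R)\bigr),\qquad \pi(u)=\min_{j:\,u\in V_j}\Bigl(\frac{\Psi_j+y_j/k}{B}+w_j(u)\Bigr).$$
We have $0\le\Psi_0\le\dots\le\Psi_J$, and Lemma 2.5(c) gives $\Psi_j\le y_j$. The key step improves this last bound by gradually transforming one set into another.

**Lemma 2.8.** Let $f(A)\ge y>0$ and $z=\rho f(A)$. If $g_y(r)\le y/k^2$ for all $r\in R$, then
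$$f(R)-g_y(R)\le z-g_z(A).$$

*Proof.* Start with $H=R$ and apply the following two moves as long as possible.

*Insertion.* If $f(H)\le z$ and $A\not\subseteq H$, add some $u\in A\setminus H$. The value rises by at least $g_z(u)$.

*Deletion.* If $f(H)>z$, let $T=H\setminus A$, which is a subset of $R$. Since $f(A)\ge y$,
$$\rho f(A)<f(A\cup T)\le f(A)+|T|\,y/k^2,$$
so $|T|\ge k+1$. By (1), some $r\in T$ has $f(r\mid H-r)\le f(H)/(k+1)$. Thus $f(H-r)\ge f(H)/\rho>y$. Delete $r$. The value falls by at most $g_y(r)$.

Each move shrinks the symmetric difference of $H$ and $A$. The process therefore ends, with $A\subseteq H$ and
$$z\ge f(H)\ge f(R)-g_y(R\setminus A)+g_z(A\setminus R).$$
The claim follows because $g_z(A\cap R)\le g_y(A\cap R)$. ∎

**Lemma 2.9.** If $B\ge B_0(\varepsilon)$ and $|S|\le B$, then $\pi(S)\le(1+\varepsilon)f(S)$.

*Proof.* Put $\kappa=1+1/q$ and $Y=f(S)$.

*Step 1: two bounds for a single node.* For every $u$ and every $j$,
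$$\pi(u)\le\kappa\Bigl(\frac{\Psi_j+y_j/k}{B}+w_j(u)\Bigr).\tag{2}$$
This is clear if $u\in V_j$. Otherwise $y_j<k^2w_j(u)\le y_J$. Let $i$ be the first index with $y_i\ge k^2w_j(u)$. Then $i>j$, $u\in V_i$ and $y_i\le\rho k^2w_j(u)$. Hence
$$\pi(u)\le\rho y_i/B+w_j(u)\le(1+\rho^2k^2/B)\,w_j(u)\le\kappa\, w_j(u),$$
which proves (2).

Now let $u\in A\subseteq V$, and choose $j$ with $\rho f(A)\le y_j\le\rho^2f(A)$. Then $u$ has $w_j(u)\le g_{f(A)}(u)\le f(u\mid A-u)$. If $u\in V_j$, we get $\pi(u)\le\rho^3f(A)/B+w_j(u)$. If not, we have just shown $\pi(u)\le\kappa w_j(u)$. In both cases,
$$\pi(u)\le\kappa\bigl(f(A)/B+f(u\mid A-u)\bigr).\tag{3}$$

*Step 2: removing a few nodes.* Let $A_0=S$. While $A_t$ is nonempty, obtain $A_{t+1}$ by deleting a node $u$ that maximizes $f(u\mid A_t-u)$. Apply (3) to each node at the moment of its deletion. For $t\le B/q$, this gives
$$\pi(S\setminus A_t)\le\kappa\bigl(Y/q+Y-f(A_t)\bigr).$$
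It suffices to find $t\le B/q$ with
$$\pi(A_t)\le\kappa\bigl(f(A_t)+3Y/q\bigr),\tag{4}$$
since then $\pi(S)\le\kappa(1+4/q)Y\le(1+6/q)Y$.

If $\sum_{u\in A_t}f(u\mid A_t-u)\le Y/q$ for some $t\le B/q$, then (4) follows by summing (3) over $A_t$. This includes the case $A_t=\emptyset$. We may therefore assume that
$$f(A_t)-f(A_{t+1})\ge\frac{Y}{qB}\qquad\text{for all }t\le B/q.$$

*Step 3: finding a level at which the marginals change little.* Let $s=\lfloor B/q^3\rfloor\ge B/(2q^3)$, and consider $A_0,A_s,\dots,A_{q^2s}$. All these indices are at most $B/q$, and consecutive values differ by at least $Y/(2q^4)$.

Divide the $q^2$ differences into $q$ runs of $q$ consecutive differences. One run sums to at most $Y/q$. Name its sets $C_0\subset\dots\subset C_q$, and put $v_i=f(C_i)$. Then
$$v_q\le v_0+Y/q,\qquad v_i\ge\rho^3v_{i-1}\quad(1\le i\le q).$$
By Lemma 2.5(b), the numbers $\Gamma_i=g_{\rho v_i}(C_0)$ lie in $[0,Y]$. Hence $\Gamma_{i-1}-\Gamma_i\le Y/q$ for some $i\ge1$. Choose $j$ with $v_i/\rho\le y_j\le v_i$. As $y_j/\rho\ge\rho v_{i-1}$, Lemma 2.6 gives
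$$w_j(C_0)\le\Gamma_{i-1}.$$

Since $g_{y_j}\le w_j$, Lemma 2.8 applies to every $R\subseteq V_j$, with $y=y_j$ and $A=C_i$. It yields
$$\Psi_j\le\rho v_i-g_{\rho v_i}(C_i)\le\rho v_i-\Gamma_i.$$
Finally, sum (2) over the at most $B$ nodes of $C_0$:
$$\pi(C_0)\le\kappa\Bigl(\rho v_i+\frac{v_i}k+\Gamma_{i-1}-\Gamma_i\Bigr)\le\kappa\Bigl(v_i+\frac{2Y}k+\frac Yq\Bigr)\le\kappa\Bigl(v_0+\frac{3Y}q\Bigr).$$
This is (4) for $A_t=C_0$. ∎

*Proof of Theorem 2.7.* A block whose first node has index $j$ is contained in $V_j$. Thus step (iii) can select $j$ only if $a_j<\Psi_j\le y_j$. Each index is selected at most $k$ times, so there are at most $k(J+1)+1$ rounds. Since $\Psi_j$ and $y_j$ are nondecreasing in $j$, the algorithm maintains
$$a_0\le\dots\le a_J\qquad\text{and}\qquad a_j\le\Psi_j+y_j/k.$$

At termination, Lemma 2.1 applies with $a(u)=a_{j(u)}$ and $b(u)=w_{j(u)}(u)$, because $w_j(u)\le b(u)$ for $j\ge j(u)$. The choice of $j(u)$ gives $a(u)/B+b(u)\le\pi(u)$. The cost is therefore at most $\beta f(\mathcal P)+\pi(V)$. Now apply Lemma 2.9 to each part of an optimal solution on $K_V$. ∎

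### 2.3 A $(c+1.194)$-approximation for every $B$

It remains to treat constant $B$. For each node $u$, find by enumeration a set $A_u\subseteq V-u$ with $|A_u|<B$ that minimizes $f(A_u)/B+f(u\mid A_u)$. Put
$$a(u)=f(A_u),\qquad b(u)=f(u\mid A_u)=g_{a(u)}(u),\qquad p(u)=a(u)/B+b(u).$$
If $u$ has the largest $a$-value in $R$, Lemma 2.5 gives $f(R)\le a(u)+b(R)$. So we may list cliques by nonincreasing $a$ and use Lemma 2.1. In this way, CUT refines any clique partition $\mathcal P$ of a set $U\subseteq V$ at cost at most
$$\beta f(\mathcal P)+p(U).\tag{5}$$

We combine (5) with the round-and-approximate method of Bansal, Caprara and Sviridenko [2]. Our additional observation is that $p(V)$ exceeds the optimum only if nodes have large marginals in an optimal solution. In that case, removing nodes makes the relaxation cheaper, and the two effects can be made to cancel. Let
$$\gamma(c)=\ln\Bigl(1+\frac1c\Bigr)-\frac1{c+1}.$$
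This function is positive and decreasing, and $\gamma(1)=\ln2-\frac12<0.194$. Choose a rational $\tau\le1$ with $\ln(1+1/c)\le\tau\le\ln(1+1/c)+\varepsilon$.

**Algorithm SAMPLE**

(i) Minimize $\sum_Sf(S)x_S$ subject to $x\ge0$ and $\sum_{S\ni u}x_S=1$ for all $u\in V$. Here $S$ ranges over the nonempty cliques of size at most $B$.

(ii) Select each $S$ independently with probability $\tau x_S$. Keep each covered node in just one selected clique. Let $U$ be the set of uncovered nodes.

(iii) Compute a $c$-approximate solution of PCliq$(G[U],f,\infty)$ and refine it as in (5). Return its blocks together with the cliques from (ii).

**Theorem 2.10.** Fix $B$, $c\ge1$ and $\varepsilon>0$. Let $f$ be value-polymatroidal, and suppose that the relaxation has a $c$-approximation algorithm on all induced subgraphs of $G$. Then SAMPLE runs in polynomial time and has expected ratio at most $\beta c+1+\gamma(c)+\varepsilon$. The same ratio can be achieved deterministically.

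*Proof.* Write $\mathsf{Opt}=\mathsf{Opt}(G,f,B)$. The linear program has $O(n^B)$ variables. The selected cliques have expected cost at most $\tau\,\mathsf{Opt}$, and every node satisfies
$$\Pr[u\in U]=\prod_{S\ni u}(1-\tau x_S)\le e^{-\tau}\le\frac c{c+1}.$$

Fix an optimal partition. Let $S_u$ be its part containing $u$, and put $m(u)=f(u\mid S_u-u)$. The set $S_u-u$ is a candidate for $A_u$, so $p(u)\le f(S_u)/B+\beta m(u)$. Therefore
$$p(V)\le\mathsf{Opt}+\beta m(V).$$
Restricting the optimal partition to $U$ and using (1) gives
$$\mathsf{Opt}(G[U],f,\infty)\le\mathsf{Opt}-m(V\setminus U).$$
By (5), the expected total cost is at most
$$\tau\,\mathsf{Opt}+\beta c\Bigl(\mathsf{Opt}-\frac{m(V)}{c+1}\Bigr)+\frac c{c+1}\bigl(\mathsf{Opt}+\beta m(V)\bigr)=\Bigl(\beta c+\tau+\frac c{c+1}\Bigr)\mathsf{Opt}.$$
This proves the bound on the expected ratio.

We derandomize by the support reduction technique of Koller and Megiddo [7]. The analysis uses only $n+2$ linear statistics of the distribution in step (ii): its total mass, the expected sum of $f(S)$ over selected cliques, and the $n$ probabilities of being uncovered.

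Process the cliques one at a time, maintaining an explicit distribution over selections. To process $S$, split each selection into one with $S$ and one without, in proportions $\tau x_S$ and $1-\tau x_S$. The new statistics depend only on the old ones, so they agree with those of independent sampling. Then replace the probabilities by a basic nonnegative solution of the $n+2$ equations that prescribe these statistics. The coefficients and right-hand sides have polynomial length, and at most $n+2$ selections remain. After the last clique, run step (iii) for each remaining selection and return the best solution. ∎

Together, the two algorithms give our main result.

**Theorem 2.11.** Let $f$ be value-polymatroidal, and suppose that PCliq$(G,f,\infty)$ has a polynomial-time $c$-approximation for a constant $c\ge1$. Then PCliq$(G,f,B)$, with $B$ part of the input, can be approximated in polynomial time within the following factors:

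(a) $c+1+\varepsilon$, for every fixed $0<\varepsilon\le1$ and all $B\ge128\lceil6/\varepsilon\rceil^9$;

(b) $c+\frac e{e-1}$, for all $B$;

(c) $c+1+\gamma(c)<c+1.194$, for all $B$, if the $c$-approximation also applies to all induced subgraphs of $G$.

All three reductions are deterministic.

*Proof.* Both optima in Theorem 2.7 are at most $\mathsf{Opt}(G,f,B)$, which gives (a).

For (b), use (a) if $B\ge B_0(1/2)$. Otherwise, use (5) with $U=V$ and bound $p(V)$ by Lemma 2.2.

For (c), use (a) if $B\ge B_0(\gamma(c))$. Otherwise, use Theorem 2.10 with $\varepsilon=1/B$, noting that $\beta c+1/B\le c$. ∎

The exponents in these running times are large constants. We do not know whether the term $\gamma(c)$ in (c) can be removed for all $B$.

Induced subgraphs of interval graphs are interval graphs, and restrictions of $f$ remain value-polymatroidal. The exact algorithm of [6] therefore supplies $c=1$.

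**Corollary 2.12.** On interval graphs, PCliq$(G,f,B)$ has a polynomial-time approximation with factor $\frac32+\ln2<2.194$ for every value-polymatroidal $f$ and every $B$. For fixed $0<\varepsilon\le1$ and $B\ge B_0(\varepsilon)$, it has one with factor $2+\varepsilon$.
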